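# Regularizing Double Machine Learning in Overidentified Models with Instruments of Any Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emmenegger and Bühlmann (2021) regularize double machine learning (DML) to shorten confidence intervals in partially linear endogenous models. Their main theorem states that the regularized and the plain estimator are asymptotically equivalent. It requires strong instruments and does not quantify a gain. We remove the first restriction and prove a gain, for a scalar regressor and any fixed number $q\ge2$ of instruments. Our regularized interval has uniform asymptotic coverage at every instrument strength under heteroscedasticity, and it is efficient with strong instruments. On every dataset where the conditional likelihood ratio (CLR) interval in Kleibergen's form is bounded, ours is shorter. Under homoscedasticity, we give a regularization without tuning parameters and show that it is minimax optimal. With concentration parameter $\mu^2$ and normal quantile $z$, the smallest attainable worst-case length relative to DML is $1+(z^2+3q/2-6)/\mu^2$ to second order. The constant of CLR is larger by $9/2$.

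## 1 Introduction

Partially linear models (PLMs) describe the effect of a regressor by one coefficient and adjust flexibly for the remaining covariates. We study the PLM
$$
Y=X\beta_0+g_Y(W)+h_Y(H)+\varepsilon_Y \tag{1}
$$
with a scalar regressor $X$, observed covariates $W$, and a hidden confounder $H$. An instrument $A\in\mathbb R^q$ is available. DML (Chernozhukov et al., 2018) removes the effect of $W$ from $A$, $X$, and $Y$ by cross-fitted machine learning. Two-stage least squares (TSLS) on the residuals then gives an estimator $\hat\beta$ with asymptotic variance $\sigma^2/N$.

Emmenegger and Bühlmann (2021) extend this scheme to overidentified models and shrink $\hat\beta$ towards a least squares estimator. Their k-class estimator $\hat b^{\hat\gamma'}$ has a data-driven parameter $\hat\gamma'$. Their main result, Theorem 4.4, states that
$$
\sqrt N\hat\sigma^{-1}(\hat\gamma')\big(\hat b^{\hat\gamma'}-b^{\hat\gamma'}\big)=\sqrt N\sigma^{-1}(\hat\beta-\beta_0)+o_P(1), \tag{2}
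$$
where $b^{\hat\gamma'}=\beta_0+o_P(N^{-1/2})$. Their method regsDML reports the shorter of the two resulting intervals.

Statement (2) assumes that the first stage is bounded away from zero. In that regime, regularization has no first-order effect. The assumption cannot simply be deleted, because a confidence set that allows for irrelevant instruments must sometimes be unbounded (Gleser and Hwang, 1987; Dufour, 1997). We ask whether regularization can shorten an interval that is valid at every instrument strength, and by how much.

### 1.1 Our Contribution

We treat the overidentified case $q\ge2$. Our benchmark is the CLR confidence set of Moreira (2003), in the heteroscedasticity-robust form of Kleibergen (2005).

Theorem 3.1 strengthens (2) for a new regularized interval. Coverage holds uniformly with no rank condition on the first stage, and we need only one of the three product-rate conditions behind (2). With strong instruments, the midpoint satisfies the analog of (2) if TSLS is efficient, and otherwise it has a smaller asymptotic variance. On every dataset with a bounded CLR set, the interval is shorter than that set. The guaranteed relative gain is of order $1/(1+\mu^2)$, so it persists in the limit when instruments are weak. The proof rests on a comparison inequality on spheres, which shows that shrinking a confidence set costs coverage only quadratically, for any covariance matrix.

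Theorems 4.1 and 4.2 give a sharp answer under homoscedasticity. An explicit regularized set is valid, is shorter than the CLR set whenever that is bounded, and attains the second-order minimax length among all valid procedures. As a consequence, at the 95% level no valid procedure is at most as long as DML on all datasets with a large first-stage statistic, however high the threshold is set.

The results have two limits. The constant in Theorem 3.1 is positive but not optimized, and we obtain the sharp constant only under homoscedasticity. We also add one regularity condition, namely that the reduced-form covariance matrix is nonsingular.

### 1.2 Additional Literature

Inference with weak instruments goes back to Anderson and Rubin (1949). We use the asymptotics of Staiger and Stock (1997) and the conditioning argument of Moreira (2003). Andrews et al. (2006) find that the homoscedastic CLR test has nearly optimal power among invariant similar tests, and Mikusheva (2010) describes its confidence set. Andrews and Mikusheva (2016) give another heteroscedastic extension, with which we do not compare. Scheidegger et al. (2025), Ma (2026), and Meng (2026) combine robust tests with DML. The validity and efficiency of the *unregularized* set are thus known in substance.

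Closest to our aim are Lee et al. (2022, 2023), who treat a single instrument. They adjust the critical value of the $t$-statistic, and the later paper reports intervals shorter than those of Anderson and Rubin. We know of no published overidentified result that shortens the CLR set on every dataset or determines the minimax length. Hansen (2017) and Andrews and Mikusheva (2026) improve on TSLS for point estimation.

We borrow several classical ideas. These are recentering a confidence set at a shrinkage estimator (Hwang and Casella, 1982), parameter-dependent tail probabilities (Puza and O'Neill, 2006), the duality between length and testing (Pratt, 1961), and second-order minimax bounds from diffuse priors (Levit, 1980; Bickel, 1981).

*Outline of the Paper.* Section 2 defines the statistics. Section 3 treats the general model and Section 4 the homoscedastic one. Section 5 concludes. The appendix contains the formal assumptions and all proofs.

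*Notation.* We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha/2)$. The $L^p(P)$ norm is $\|\cdot\|_{P,p}$. The length of $C\subset\mathbb R$ is $|C|=\sup C-\inf C$, with $|\emptyset|=0$.

## 2 An Identifiability Condition and the DML Statistics

Let $R_A=A-\mathbb E[A|W]$, and define $R_X$ and $R_Y$ likewise. As in Emmenegger and Bühlmann (2021), the only moment restriction is
$$
\mathbb E[R_A(R_Y-R_X\beta_0)]=0. \tag{3}
$$
Let $V=(V_Y,V_X)^T$ be the residual of the linear projection of $(R_Y,R_X)^T$ on $R_A$, and put
$$
\Gamma=\mathbb E[R_AR_A^T],\qquad \Sigma=\mathbb E[VV^T\otimes R_AR_A^T]=\begin{pmatrix}\Sigma_{yy}&\Sigma_{yx}\\ \Sigma_{xy}&\Sigma_{xx}\end{pmatrix},
$$
$$
\Omega(b)=\Sigma_{yy}-b(\Sigma_{xy}+\Sigma_{yx})+b^2\Sigma_{xx},\qquad m=\sqrt N\,\mathbb E[R_AR_X],\qquad \mu^2=m^T\Sigma_{xx}^{-1}m .
$$
Statement (2) requires $\mu^2\asymp N$. We allow every $\mu\ge0$.

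We split $N$ iid observations into a fixed number of folds. On each fold, we compute residuals $\hat R_{A,i},\hat R_{X,i},\hat R_{Y,i}$ with regression functions learned on the other folds. Let $\hat\Gamma$ and $\hat\Sigma$ be the empirical versions of $\Gamma$ and $\Sigma$ based on these residuals, and let
$$
y=\frac1{\sqrt N}\sum_{i=1}^N\hat R_{A,i}\hat R_{Y,i},\qquad x=\frac1{\sqrt N}\sum_{i=1}^N\hat R_{A,i}\hat R_{X,i},\qquad \xi=\binom yx,\qquad r^2=\xi^T\hat\Sigma^{-1}\xi .
$$
The DML estimator and its interval are
$$
\hat\beta=\frac{x^T\hat\Gamma^{-1}y}{x^T\hat\Gamma^{-1}x},\qquad C^{\rm DML}=\hat\beta\pm z\,\frac{\big(x^T\hat\Gamma^{-1}\hat\Omega(\hat\beta)\hat\Gamma^{-1}x\big)^{1/2}}{x^T\hat\Gamma^{-1}x}.
$$
We pool the folds before projecting. With strong instruments, this agrees to first order with the foldwise projection of Emmenegger and Bühlmann (2021).

For a candidate value $b$, let $g=y-bx$ and $D=x-(\hat\Sigma_{xy}-b\hat\Sigma_{xx})\hat\Omega(b)^{-1}g$. Define the following functions of $b$:
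$$
\mathrm{AR}=g^T\hat\Omega(b)^{-1}g,\qquad u=\frac{D^T\hat\Omega(b)^{-1}g}{(D^T\hat\Omega(b)^{-1}D)^{1/2}},\qquad J=\mathrm{AR}-u^2,\qquad t=r^2-\mathrm{AR},
$$
with $u=0$ if $D=0$. For $t\in\mathbb R$, let $c(t)>\max(0,-t)$ solve
$$
\mathbb P\Big(\frac{\chi_1^2}{c(t)}+\frac{\chi^2_{q-1}}{t+c(t)}\le1\Big)=1-\alpha
$$
for independent chi-squared variables, and put $\Lambda(t)=t+c(t)$. The CLR set is
$$
C^{\rm CLR}=\{b:Q(b)\le1\},\qquad Q=\frac{u^2}{c(t)}+\frac J{\Lambda(t)} .
$$

## 3 Formulation of the Regularized Interval and its Asymptotic Properties

Under heteroscedasticity, $C^{\rm CLR}$ can contain remote values that fit the moment condition badly. We discard them by setting $C^0=C^{\rm CLR}\cap\{b:\mathrm{AR}(b)\le a_N\}$ for a sequence $a_N\to\infty$, for instance $a_N=\log N$.

We shrink towards $\hat b^0=\operatorname{tr}\hat\Sigma_{xy}/\operatorname{tr}\hat\Sigma_{xx}$. This is a weighted least squares coefficient after adjusting for $W$ and $A$. The amount of shrinkage is
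$$
\eta=\frac{\kappa(\hat\Sigma)}{1+r^2},
$$
with the function $\kappa$ from Theorem 3.1. If $C^0$ is bounded and nonempty, with infimum $b_-$ and supremum $b_+$, the regularized interval is
$$
\hat C=\frac1{1+4\eta}\Big[b_--\eta|C^0|,\ b_++\eta|C^0|\Big]+\frac{4\eta}{1+4\eta}\,\hat b^0 . \tag{4}
$$
We set $\hat C=\mathbb R$ if $C^0$ is unbounded and $\hat C=\emptyset$ if it is empty. Like a k-class estimator, the midpoint $\hat b$ of $\hat C$ is a convex combination of an instrumental variable estimator and a least squares estimator.

With $\Omega=\Omega(\beta_0)$, put
$$
\sigma_*^2=\frac N{m^T\Omega^{-1}m},\qquad Z_N=\frac{m^T\Omega^{-1}g(\beta_0)}{(m^T\Omega^{-1}m)^{1/2}} .
$$

**Theorem 3.1.** *Let $q\ge2$ and $\alpha\in(0,1)$. There is a continuous function $\kappa$ from the positive definite $2q\times2q$ matrices to $(0,1/4]$, depending only on $q$ and $\alpha$, for which the following hold under Assumption A.1 in the appendix.*

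*(a) $\liminf_{N\to\infty}\inf_{P\in\mathcal P_N}P(\beta_0\in\hat C)\ge1-\alpha$.*

*(b) On every dataset for which $C^{\rm CLR}$ is bounded,*
$$
|\hat C|\le\Big(1-\frac{\kappa(\hat\Sigma)}{1+r^2}\Big)|C^{\rm CLR}| .
$$

*(c) Along every sequence $P_N\in\mathcal P_N$ with $\mu^2/a_N\to\infty$, we have $Z_N\stackrel d\to\mathcal N(0,1)$, and the endpoints of $\hat C$ are*
$$
\beta_0+\frac{\sigma_*}{\sqrt N}\big(Z_N\pm z+o_P(1)\big).
$$

To compare with (2), note that $\sigma^2=N\,m^T\Gamma^{-1}\Omega\Gamma^{-1}m/(m^T\Gamma^{-1}m)^2$. The Cauchy–Schwarz inequality gives $\sigma_*\le\sigma$, with equality exactly if $\Omega^{-1}m$ and $\Gamma^{-1}m$ are proportional. In that case, part (c) with $\hat\sigma_*=\sqrt N|\hat C|/(2z)$ gives
$$
\sqrt N\hat\sigma_*^{-1}(\hat b-\beta_0)=\sqrt N\sigma^{-1}(\hat\beta-\beta_0)+o_P(1).
$$
This is the conclusion (2), with $\mu^2\gg a_N$ in place of $\mu^2\asymp N$.

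Let $\Delta_A,\Delta_X,\Delta_Y$ be the errors of the three learned regression functions. Beyond consistency, the only rate in Assumption A.1 is
$$
\|\Delta_A\|_{P,2}\big(\|\Delta_X\|_{P,2}+\|\Delta_Y\|_{P,2}\big)\ll N^{-1/2}.
$$
Statement (2) also assumes this rate for $\|\Delta_A\|_{P,2}^2$ and for $\|\Delta_X\|_{P,2}(\|\Delta_X\|_{P,2}+\|\Delta_Y\|_{P,2})$.

## 4 Optimal Regularization in Homoscedastic Models

We call a law homoscedastic if $\Sigma=\Xi\otimes\Gamma$ with $\Xi=\mathbb E[VV^T]$. In this section, all statistics use $\hat\Sigma=\hat\Xi\otimes\hat\Gamma$. We also assume $\alpha\le0.08$, so that $z^2>3$.

We standardize by replacing $x$ and $y$ with
$$
\hat\Xi_{xx}^{-1/2}\,\hat\Gamma^{-1/2}x\qquad\text{and}\qquad\big(\hat\Xi_{yy}-\hat\Xi_{xy}^2/\hat\Xi_{xx}\big)^{-1/2}\,\hat\Gamma^{-1/2}(y-\hat b^0x).
$$
Then $\hat\Sigma$ becomes the identity. The coefficient undergoes an increasing affine map, which leaves ratios of lengths unchanged.

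### 4.1 An Explicit Regularized Set

Let $\lambda_1\ge\lambda_2$ be the eigenvalues of the $2\times2$ Gram matrix $G$ of $(y,x)$. Write $G-\lambda_2I=(\tilde y,\tilde x)^T(\tilde y,\tilde x)$ with $\tilde x\ge0$, and put
$$
U(b)=\frac{\tilde y-b\tilde x}{\sqrt{1+b^2}},\qquad \zeta^2=\lambda_1-\Lambda^{-1}(\lambda_1),
$$
where $\zeta=\infty$ if $\lambda_1$ lies below the range of $\Lambda$. Then $\zeta>z$ and $C^{\rm CLR}=\{b:U(b)^2\le\zeta^2\}$; see Mikusheva (2010) or Appendix B. This set is bounded exactly if $\tilde x>\zeta$.

We regularize by moving rejection probability from one tail to the other. For $\tau\ge0$, define
$$
\psi(\tau)=\min\Big\{\tau,\frac3{(\tau-z)_+}\Big\},
$$
and define $\psi(-\tau)\le0$ by
$$
\Phi\big(z+\psi(\tau)\big)+\Phi\big(z+\psi(-\tau)\big)=2-\alpha. \tag{5}
$$
Put $\epsilon(\tau)=(z+\psi(\tau))^2-z^2$. This function is bounded and continuous, and it vanishes at $0$ and $\pm\infty$. The regularized set is
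$$
\hat C^*=\big\{b:U(b)^2\le\zeta^2+\epsilon(\tau(b))\big\},\qquad \tau=|U|+w\operatorname{sign}(U),\qquad w=\frac{\tilde x\sqrt{1+b^2}}b, \tag{6}
$$
with $\tau(0)=\infty$. For large $\tilde x$, the leading effect is to replace $\tilde x$ by $\tilde x+3/\tilde x$ in the CLR inequality, which is a shrinkage of k-class type.

**Theorem 4.1.** *Let $q\ge2$ and $\alpha\le0.08$.*

*(a) Over homoscedastic laws, parts (a) and (c) of Theorem 3.1 hold for $\hat C^*$. Part (c) needs only $\mu\to\infty$.*

*(b) On every dataset for which $C^{\rm CLR}$ is bounded, $|\hat C^*|<|C^{\rm CLR}|$.*

*(c) Let $\rho=\tilde y/(\tilde x^2+\tilde y^2)^{1/2}$. Uniformly over datasets, as $\tilde x\to\infty$,*
$$
\frac{|\hat C^*|}{|C^{\rm CLR}|}\le1-\frac{3+\frac32\rho^2}{\tilde x^2}+O(\tilde x^{-3}).
$$

The gain can be large. Evaluating (6) at $\alpha=0.05$ in the limit $|\tilde y|\to\infty$ gives reductions of about 49%, 23%, 11%, and 4% at $\tilde x^2=5$, $10$, $25$, and $100$, for every $q$.

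### 4.2 The Shortest Attainable Length

A *sequence of strength $\mu$* consists of homoscedastic laws $P_N$ and learners that satisfy Assumption A.1 for some constants, with concentration parameters converging to $\mu^2<\infty$. We call a procedure $C=(C_N)$ *valid* if $\liminf_NP_N(\beta_0\in C_N)\ge1-\alpha$ along all such sequences. Valid sets can be unbounded, so we truncate the relative length and define
$$
\mathcal L(C,\mu)=\sup\ \limsup_{N\to\infty}\ \mathbb E_{P_N}\Big[\min\Big\{\frac{|C_N|}{|C^{\rm DML}|},2\Big\}\Big].
$$
The supremum runs over sequences of strength $\mu$.

**Theorem 4.2.** *Let $q\ge2$ and $\alpha\le0.08$. Then*
$$
\min_{C\ \mathrm{valid}}\ \limsup_{\mu\to\infty}\ \mu^2\big(\mathcal L(C,\mu)-1\big)=z^2+\frac{3q}2-6,
$$
*and $\hat C^*$ attains the minimum. For $C^{\rm CLR}$, the limit is larger by $9/2$.*

With two instruments at the 95% level, regularization lowers the constant from $5.34$ to $0.84$.

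The optimal constant is positive, and this restricts selection rules. Suppose that $|C_N|\le|C^{\rm DML}|$ whenever the first-stage statistic $\|x\|^2$ exceeds a fixed threshold. Then $\mathcal L(C,\mu)\le1+o(\mu^{-2})$ by a Gaussian tail bound, so $C$ is not valid.

## 5 Conclusion

In overidentified endogenous PLMs, regularization can shorten the CLR interval on every dataset where it is bounded, while keeping coverage at all instrument strengths. Under homoscedasticity, an explicit rule attains the minimax length to second order. The sharp constant for a general covariance matrix and the case of several endogenous regressors remain open.

## Appendix A. Proofs of Section 3

The coefficient need not be identified, so an element $P$ specifies both the law of the data and $\beta_0$.

**Assumption A.1.** There are constants $p>4$ and $M<\infty$ and a sequence $\delta_N\to0$ such that every $P\in\mathcal P_N$ satisfies the following.

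1. Condition (3) holds, and $|\beta_0|\le M$.
2. $\|A\|_{P,p}+\|X\|_{P,p}+\|Y\|_{P,p}\le M$.
3. The eigenvalues of $\Gamma$ and $\Sigma$ lie in $[1/M,M]$.
4. For each fold, with probability at least $1-\delta_N$, the errors $\Delta_A,\Delta_X,\Delta_Y$ have $L^p(P)$ norms at most $M$ and $L^2(P)$ norms at most $\delta_N$, and $\|\Delta_A\|_{P,2}(\|\Delta_X\|_{P,2}+\|\Delta_Y\|_{P,2})\le\delta_NN^{-1/2}$.

By the *Gaussian model* we mean $\xi\sim\mathcal N((\beta_0m,m),\Sigma)$ with $\hat\Sigma=\Sigma$. In this model, $g(\beta_0)\sim\mathcal N(0,\Omega)$ is independent of $D(\beta_0)$, and $t(\beta_0)$ is a function of $D(\beta_0)$. Hence, at $b=\beta_0$, the variables $u\sim\mathcal N(0,1)$, $J\sim\chi_{q-1}^2$, and $t$ are independent, and $\mathbb P(Q<1)=1-\alpha$.

**Lemma A.2.** *Let $P_N\in\mathcal P_N$ be such that $\beta_0$, $\Gamma$, and $\Sigma$ converge, and denote the limits by the same symbols. Then $\hat\Gamma$ and $\hat\Sigma$ are consistent, $x=m+O_P(1)$, and $g(\beta_0)\stackrel d\to\mathcal N(0,\Omega)$. If $m$ also converges, then $\xi\stackrel d\to\mathcal N((\beta_0m,m),\Sigma)$. For homoscedastic laws, $\hat\Xi\otimes\hat\Gamma$ is consistent too.*

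*Proof.* Fix a fold, condition on its training data, and work on the event in item 4. Interpolation between $L^2$ and $L^p$ shows that the errors tend to zero in $L^4$. We have
$$
\hat R_A\hat R_X-R_AR_X=-R_A\Delta_X-\Delta_AR_X+\Delta_A\Delta_X .
$$
The first two terms have mean zero given $W$, and their variances vanish by Hölder's inequality. The last has $L^1$ norm at most $\delta_NN^{-1/2}$. The same holds for $Y$, so
$$
\xi=N^{-1/2}\sum_i(R_{Y,i},R_{X,i})^T\otimes R_{A,i}+o_P(1).
$$
The summands have bounded moments of order $p/2>2$, so Lyapunov's theorem applies. By (3), $R_Y-\beta_0R_X=V_Y-\beta_0V_X$, which identifies the variance $\Omega$. If $m$ converges, the projection coefficients that define $V$ vanish in the limit, which identifies the variance $\Sigma$.

The covariance estimators are continuous functions of empirical moments of order at most four of the estimated residuals. These moments are consistent by the $L^4$ convergence of the errors and the law of large numbers with $p/4>1$ moments. ∎

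**Lemma A.3.** *The function $c$ is convex, decreasing, and larger than $z^2$, and $\Lambda$ is strictly increasing. As $t\to\infty$,*
$$
c(t)=z^2\Big(1+\frac{q-1}{\Lambda(t)}\Big)+O\big(\Lambda(t)^{-2}\big).
$$

*Proof.* The function $F(a,b)=\mathbb P(\chi_1^2/a+\chi^2_{q-1}/b\le1)$ on $(0,\infty)^2$ is continuous, strictly increasing in each argument, and smaller than $\mathbb P(\chi_1^2\le a)$. It tends to $0$ if either argument does, and to $1$ if both diverge. Thus $c$ is well defined and exceeds $z^2$, and the monotonicity claims follow.

The set $\{(a,b,v_1,v_2):v_1^2/a+\|v_2\|^2/b\le1\}$, with $v_2\in\mathbb R^{q-1}$, is convex. Integrating a log-concave function over some of its arguments gives a log-concave function (Prékopa, 1973). Hence $F$ is log-concave, and the epigraph $\{(t,a):F(a,a+t)\ge1-\alpha\}$ of $c$ is convex.

Let $F_1$ and $f_1$ be the distribution function and the density of $\chi_1^2$. For $a\in[z^2,c(0)]$, a Taylor expansion gives
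$$
F(a,b)=\mathbb E\big[F_1(a-a\chi^2_{q-1}/b)\big]=F_1(a)-af_1(a)\frac{q-1}b+O(b^{-2}).
$$
Solving $F(a,b)=F_1(z^2)$ for $a$ gives the last claim. ∎

We next describe the statistics geometrically. Fix $M'$, and let the statistics be computed with a matrix $\Sigma$ whose eigenvalues lie in $[1/M',M']$. Until the end of Lemma A.5, all constants depend only on $q$, $\alpha$, and $M'$. Let $b^0=\operatorname{tr}\Sigma_{xy}/\operatorname{tr}\Sigma_{xx}$. Replacing $y$ by $y-b^0x$ translates $b$ and changes the eigenvalue bounds by a constant factor, so we take the shrinkage target to be $0$.

Write $b=\tan\theta$ and $\omega=\Sigma^{-1/2}\xi$, so that $\|\omega\|=r$. Let $\Pi_\theta$ be the orthogonal projection onto
$$
\{\Sigma^{-1/2}(v\sin\theta,v\cos\theta):v\in\mathbb R^q\}.
$$
It is smooth and periodic in $\theta$, and its first two derivatives are bounded. A dot denotes differentiation in $\theta$. Put $T=\Pi_\theta\omega=\Sigma^{-1/2}(bD,D)$ and $S=\omega-T$. Then $t=\|T\|^2$ and $\mathrm{AR}=\|S\|^2$.

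Differentiating the identity that $\Pi_\theta$ fixes its range gives
$$
\dot\Pi_\theta\Sigma^{-1/2}(v\sin\theta,v\cos\theta)=(I-\Pi_\theta)\Sigma^{-1/2}(v\cos\theta,-v\sin\theta).
$$
The two vectors in parentheses generate orthogonal subspaces as $v$ varies, so $\|\dot\Pi_\theta T\|\asymp\|T\|$. Polarizing the identity $\|S\|^2=g^T\Omega(b)^{-1}g$ shows that
$$
u=\langle S,n\rangle,\qquad n=\dot\Pi_\theta T/\|\dot\Pi_\theta T\|,\qquad \Pi_\theta n=0 . \tag{7}
$$

**Lemma A.4.** *In the Gaussian model, let $\bar\omega=\mathbb E[\omega]$ and $\theta_0=\arctan\beta_0$, and let $\theta_1$ be a measurable function of $r$. For every Borel set $B\subset\mathbb R^3$,*
$$
\mathbb P\big((u^2,J,t)(\theta_1)\in B\big)\ge\mathbb P\big((u^2,J,t)(\theta_0)\in B\big)-C\|\bar\omega\|\,\mathbb E\big[r(\theta_1-\theta_0)^2\big].
$$

*Proof.* Condition on $r$, which fixes $\theta_1$. The density of $\omega$ relative to the uniform law on the sphere is proportional to $e^{\langle\bar\omega,\omega\rangle}$. Let $\mathbb E_r$ refer to the uniform law, and fix any $\theta$.

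Under $\mathbb E_r$, the vector $S$ is uniform on a sphere given $T$. By (7), the triple $(u^2,J,t)$ is therefore independent of $T/\|T\|$, and its law does not depend on $\theta$. It is also unchanged by $S\mapsto-S$. Let $I_q(s)=\mathbb E[e^{sv_1}]$ for $v$ uniform on the unit sphere of $\mathbb R^q$. Then
$$
\mathbb E_r\big[1_Be^{\langle\bar\omega,\omega\rangle}\big]=\mathbb E_r\big[1_B\cosh\langle\bar\omega,S\rangle\,e^{\langle\bar\omega,T\rangle}\big]\ge\mathbb E_r\big[1_BI_q(\|\Pi_\theta\bar\omega\|\sqrt t)\big].
$$
Equality holds at $\theta_0$, where $\Pi_{\theta_0}\bar\omega=\bar\omega$.

We have $0\le(\log I_q)'\le1$ on $[0,\infty)$ and $\sqrt t\le r$. The conditional probability at $\theta_1$ is thus at least that at $\theta_0$ times $\exp\{-r(\|\bar\omega\|-\|\Pi_{\theta_1}\bar\omega\|)\}$. For $\bar\omega\neq0$,
$$
\|\bar\omega\|-\|\Pi_{\theta_1}\bar\omega\|\le\frac{\|(\Pi_{\theta_0}-\Pi_{\theta_1})\bar\omega\|^2}{\|\bar\omega\|}\le C\|\bar\omega\|(\theta_1-\theta_0)^2 .
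$$
Use $e^{-s}\ge1-s$ and integrate over $r$. ∎

For a number $\kappa\in(0,1/4]$, let $\eta=\kappa/(1+r^2)$ and $b_1=(1+4\eta)\beta_0=\tan\theta_1$. Let $\mathcal E$ be the event that, at $b_1$, we have $t>0$ and
$$
Q<1\qquad\text{or}\qquad\big(r>r_0,\ \ J<1,\ \ Q<1+c_1\eta\cos\theta_0\big). \tag{8}
$$

**Lemma A.5.** *There are positive constants $r_0,c_1,a_0,\kappa_0$ such that the following hold for all $\beta_0\in\mathbb R$.*

*(i) If $\mathcal E$ occurs and $a_N\ge\max\{a_0,\mathrm{AR}(b_1)\}$, then $\beta_0\in\hat C$.*

*(ii) If $\kappa\le\kappa_0$, then $\mathbb P(\mathcal E)\ge1-\alpha$ in the Gaussian model, for every $m$.*

*Proof.* (i) We may assume that $C^0$ is bounded. By (4), it suffices to find a point of $C^0$ within $\eta|C^0|$ of $b_1$. This is immediate if $Q(b_1)\le1$.

Otherwise $1<Q\le2$ and $J<1$ at $b_1$, provided $c_1\le1$. For large $r_0$, this gives $\|S\|\le C$ and $|u|\ge3z/4$. Suppose $u>0$. If $u<0$, the same argument applies with $\theta$ decreasing.

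Because $\dot S=-\dot\Pi_\theta\omega$, the vector $S$ stays bounded on $[\theta_1,\theta_1+1/r]$. Let $a_0$ bound $\mathrm{AR}$ there. On this interval, $\|T\|\asymp r$ and $\|\dot n\|\le C$, so
$$
\dot u=-\|\dot\Pi_\theta T\|+O(1)\asymp-r,\qquad \dot t=O(r),\qquad \dot J=O(r).
$$
By Lemma A.3, the slopes of $c$ at $t>0$ are at most $c(0)/t$ in absolute value. Thus $Q$ is Lipschitz in $\theta$, and $\dot Q=2u\dot u/c(t)+O(1/r)$ almost everywhere. Hence, for large $r_0$, there is a constant $a\in(0,1/2]$ such that $u\ge z/2$ and $\dot Q\le-ar$ on $[\theta_1,\theta_1+a/r]$.

Take $c_1=a^2/36$, $h=a\cos\theta_1/r$, and $d=\eta h/18$. Since $|b_1|\le2|\beta_0|$, we have $\cos\theta_1\ge\frac12\cos\theta_0$, and so $ard\ge c_1\eta\cos\theta_0$. Therefore $\tan\theta\in C^0$ for $\theta\in[\theta_1+d,\theta_1+h]$.

On $[\theta_1,\theta_1+h]$, the cosine lies between $\frac12\cos\theta_1$ and $\frac32\cos\theta_1$. The derivative of the tangent thus varies by a factor of at most $9$. As $h-d\ge h/2$, we obtain
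$$
0\le\tan(\theta_1+d)-b_1\le\frac{18d}h|C^0|=\eta|C^0| .
$$

(ii) Since $r^2=u^2+J+t$, condition (8) defines a set $B$ as in Lemma A.4. We first evaluate it at $\theta_0$, where $u$, $J$, and $t$ are independent. The event $\{Q<1\}$ has probability $1-\alpha$.

The event $\{J<1,\ r_0<\sqrt t<r_0+\|\bar\omega\|+2\}$ has probability bounded below, uniformly in $\bar\omega$. Given $(J,t)$ in this event, the density of $Q$ on $[1,2]$ is bounded below, and $Q\le2$ implies $r^2\le C(1+\|\bar\omega\|^2)$. Hence, for a constant $c_2>0$,
$$
\mathbb P\big((u^2,J,t)(\theta_0)\in B\big)\ge1-\alpha+\frac{c_2\kappa\cos\theta_0}{1+\|\bar\omega\|^2}.
$$

Next, $|\theta_1-\theta_0|\le4\eta|\beta_0|/(1+\beta_0^2)\le4\eta\cos\theta_0$. The loss in Lemma A.4 is therefore at most
$$
C\kappa^2\cos^2\theta_0\,\|\bar\omega\|\,\mathbb E\big[(1+r^2)^{-3/2}\big]\le\frac{C_2\kappa^2\cos\theta_0}{1+\|\bar\omega\|^2},
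$$
where we used a Gaussian tail bound on $\{r<\|\bar\omega\|/2\}$. Take $\kappa_0=\min\{c_2/C_2,1/4\}$. ∎

*Proof of Theorem 3.1.* Let $M'(\Sigma)=1+\lceil\max\{\|\Sigma\|,\|\Sigma^{-1}\|\}\rceil$. The constant $\kappa_0$ belonging to $M'(\Sigma)$ is locally bounded away from zero as a function of $\Sigma$. Let $\kappa$ be a positive continuous minorant of it.

(a) Every sequence $P_N\in\mathcal P_N$ has a subsequence as in Lemma A.2 along which $m$ converges or $\|m\|\to\infty$. It suffices to treat these two cases.

Suppose that $m$ converges. Use the constants of Lemma A.5 that belong to $M'(\Sigma)$ at the limit $\Sigma$. With probability tending to one, $\hat\Sigma$ obeys the same eigenvalue bounds and $\mathrm{AR}(b_1)\le a_N$, so $\mathcal E$ implies coverage. The event $\mathcal E$ is an open condition on $(\xi,\hat\Sigma,\beta_0)$. Lemma A.2, the portmanteau theorem, and Lemma A.5(ii) give the claim.

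Suppose that $\|m\|\to\infty$. Then $b_1-\beta_0=O_P(\|m\|^{-2})$, so $g(b_1)=g(\beta_0)+o_P(1)$ and $D(b_1)=m+O_P(1)$. At $b_1$, it follows that $u\stackrel d\to\mathcal N(0,1)$, $J=O_P(1)$, and $t\to\infty$. Thus $P_N(b_1\in C^0)\to1-\alpha$, and $b_1\in C^0$ implies coverage.

(b) We have $|\hat C|=\frac{1+2\eta}{1+4\eta}|C^0|\le(1-\eta)|C^{\rm CLR}|$ because $\eta\le1/4$.

(c) Lemma A.2, applied along subsequences, gives $Z_N\stackrel d\to\mathcal N(0,1)$. On $\mathcal B=\{b:\mathrm{AR}(b)\le a_N\}$, we have
$$
|b-\beta_0|\,\|x\|\le\|g(\beta_0)\|+C\sqrt{a_N(1+b^2)} .
$$
Since $\|x\|\asymp\mu\gg\sqrt{a_N}$, this gives $\sup_{\mathcal B}|b-\beta_0|=o_P(1)$. Uniformly on $\mathcal B$, we then have $\hat\Omega(b)=\Omega+o_P(1)$, $D=m+o_P(\mu)$, and $t\asymp\mu^2$. Consequently,
$$
u(b)=Z_N-(1+o_P(1))\frac{\sqrt N}{\sigma_*}(b-\beta_0)+o_P(1),\qquad Q(b)=\frac{u(b)^2}{z^2+o_P(1)}+o_P(1).
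$$
For each fixed $C$, the set $\mathcal B$ contains $\{b:|b-\beta_0|\le C/\mu\}$ with probability tending to one. The endpoints of $C^0$ therefore have the stated form. Formula (4) moves them by $O_P(\mu^{-2})$, which is negligible because $\sigma_*/\sqrt N\asymp1/\mu$. ∎

## Appendix B. Proofs of Section 4

We work in standardized coordinates. With $b=\tan\theta$, let $S=y\cos\theta-x\sin\theta$, $T=y\sin\theta+x\cos\theta$, and $\tilde T=\tilde y\sin\theta+\tilde x\cos\theta$. Then
$$
\mathrm{AR}=\|S\|^2=U^2+\lambda_2,\qquad t=\|T\|^2=\tilde T^2+\lambda_2,\qquad u\sqrt t=S^TT=U\tilde T .
$$
We also have $w+U=\tilde T/b$. For $t>0$, it follows that
$$
\lambda_1=t+U^2,\qquad u^2=U^2\Big(1-\frac{\lambda_2}t\Big),\qquad J=\lambda_2\Big(1+\frac{U^2}t\Big),\qquad \tau=\operatorname{sign}(u)\frac{\sqrt{t-\lambda_2}}b . \tag{9}
$$
The first identity shows that, for every real $e$,
$$
U^2\le\zeta^2+e\iff U^2\le\Lambda(t+e)-t . \tag{10}
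$$
For $U\neq0$, the next two give $u^2/U^2+J/(t+U^2)=1$. Hence $Q\le1$ is equivalent to $U^2\le c(t)$, and thus to $U^2\le\zeta^2$. This equivalence is immediate if $U=0$ or $t=0$.

For $\tau\ge0$, write $\epsilon_+=\epsilon(\tau)$ and $\epsilon_-=-\epsilon(-\tau)$. Equation (5) says that
$$
\int_0^{\epsilon_+}f_1(z^2+e)\,de=\int_{-\epsilon_-}^0f_1(z^2+e)\,de . \tag{11}
$$

**Lemma B.1.** *In the Gaussian model with $\Sigma=I$, at $b=\beta_0$,*
$$
\mathbb P\big(U^2<\Lambda(t+\epsilon(\tau))-t\big)\ge1-\alpha .
$$

*Proof.* The probability equals $1-\alpha$ if $\epsilon$ is replaced by $0$. This settles the case $\beta_0=0$.

Given $t$, the map $(U^2,\lambda_2)\mapsto(u^2,J)$ in (9) is a bijection from $(0,\infty)\times(0,t)$ to $(0,\infty)^2$, with Jacobian $(t+U^2-\lambda_2)/t$. Given $(t,\lambda_2)$, the density of $U^2$ is therefore
$$
f(l)\propto f_1(l)\,(t+l)^{(q-1)/2}\Big(1-\frac{\lambda_2}{t+l}\Big).
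$$
In particular, $f/f_1$ is increasing. Under the same conditioning, $|\tau|$ is fixed, and the sign of $\tau$ is a fair coin independent of $U^2$.

By Lemma A.3, there is $\gamma\in[0,1]$ with $\Lambda(t+e)-t\ge c(t)+\gamma e$ for all $e$. Compared with $\epsilon=0$, the conditional probability thus increases by at least
$$
\frac\gamma2\Big(\int_0^{\epsilon_+}f(c(t)+\gamma e)\,de-\int_{-\epsilon_-}^0f(c(t)+\gamma e)\,de\Big). \tag{12}
$$
For $e>-z^2$, the logarithmic derivative of $f(c(t)+\gamma e)/f_1(z^2+e)$ is at least
$$
\frac{1-\gamma}2+\frac1{2(z^2+e)}-\frac\gamma{2(c(t)+\gamma e)}\ge0,
$$
because $c(t)\ge z^2$. The ratio is thus nondecreasing, and (11) shows that (12) is nonnegative. ∎

**Lemma B.2.** *For $\tau>0$, we have $-\epsilon(-\tau)\ge6z/(\tau+4z+8z^2/\tau)$.*

*Proof.* Put $n=\tau/z+8z/\tau>5$, $a=6/(n-1)<3/2$, and $l=6/(n+4)<2/3$. The claim is $\epsilon_-\ge l$. Both entries of the minimum defining $\psi(\tau)$ are at least $3/(\tau-z+8z^2/\tau)$. Hence $\epsilon_+\ge2z\psi(\tau)\ge a$.

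We have $(\log f_1)'\ge-2/3$ on $[3,\infty)$ and $(\log f_1)'\ge-3/4$ on $[2,\infty)$. Also, $e^{a/3}\le1+0.44a$ on $[0,3/2]$, and $e^s-1\le s/(1-s/2)$ on $[0,2)$. With Jensen's inequality, these give
$$
\int_0^a\frac{f_1(z^2+s)}{f_1(z^2)}\,ds\ge ae^{-a/3}\ge\frac1{1/a+0.44},\qquad \int_{-l}^0\frac{f_1(z^2+s)}{f_1(z^2)}\,ds\le\frac1{1/l-3/8}.
$$
Since $1/l-3/8=1/a+11/24>1/a+0.44$, equation (11) gives $\epsilon_-\ge l$. ∎

*Proof of Theorem 4.1.* (a) Pass to subsequences as before. If $m$ converges, the event in Lemma B.1, intersected with $\{u\ne0\}$, is an open condition. The portmanteau theorem and (10) then give the coverage bound. If $\|m\|\to\infty$, then at $\beta_0$ we have $t\to\infty$ and $\lambda_2\le J=O_P(1)$. By (9), $U^2=u^2+o_P(1)$ and $|\tau|\to\infty$, so coverage tends to $1-\alpha$.

Every $b\in\hat C^*$ satisfies
$$
\mathrm{AR}(b)=U^2+\lambda_2\le c(0)+\sup\epsilon+\mathrm{AR}(\beta_0).
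$$
If $\mu\to\infty$, choose $a_N\to\infty$ with $a_N\ll\mu^2$. Then $\hat C^*\subset\mathcal B$ with probability tending to one. On $\mathcal B$, we have $U^2=u^2(1+o_P(1))$ and $\epsilon(\tau)=o_P(1)$ uniformly. The proof of Theorem 3.1(c) now applies.

(b) In parts (b) and (c), we write $x,y$ for the scalars $\tilde x,\tilde y$. Let $x>\zeta$ and $k=3z/\zeta$. We first show that every $b>0$ in $\hat C^*$ satisfies
$$
-\zeta+\frac{k(w-\zeta)^2}{w(w+\zeta)^2}\le U\le\zeta+\frac kw . \tag{13}
$$
Note that $w>x>\zeta$ for such $b$.

Suppose that $U>\zeta+k/w$. Then $\tau=w+U$, so $\psi(\tau)\le d_1:=3/(w+\zeta-z)\le d_0:=3/w$. Since $d_0-d_1=d_0d_1(\zeta-z)/3$ and $z\zeta\ge3$,
$$
2z(d_0-d_1)\ge2d_1^2(1-z/\zeta)\ge d_1^2(1-z^2/\zeta^2).
$$
Hence $U^2-\zeta^2>2zd_0+(z/\zeta)^2d_0^2\ge2zd_1+d_1^2\ge\epsilon(\tau)$, a contradiction.

For the left inequality in (13), put $p=w-\zeta$ and $d=kp^2/(w(w+\zeta)^2)$. Then
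$$
k/d=(p+\zeta)(p+2\zeta)^2/p^2\ge p+5z+8z^2/p,
$$
and in particular $d<z$. Suppose that $e:=U+\zeta<d$. Then $U<0$ and $\tau=-(p+e)$.

If $\tau\ge0$, then $|U|=w+\tau$ and $U^2-\zeta^2>2z\tau+\tau^2\ge\epsilon(\tau)$, a contradiction. If $\tau<0$, then $\epsilon(\tau)<0$, which forces $0<e<z$. Lemma B.2 gives
$$
2\zeta e\ge\zeta^2-U^2\ge\frac{6z}{p+e+4z+8z^2/(p+e)}\ge\frac{6z}{p+5z+8z^2/p}\ge2\zeta d,
$$
again a contradiction. This proves (13).

For $s>\zeta$, let $b_\pm(s)$ be the unique solution of $y=bs\mp\zeta\sqrt{1+b^2}$. Thus $C^{\rm CLR}=[b_-(x),b_+(x)]$. Put
$$
x_1=x+\frac{k(x-\zeta)^2}{x(x+\zeta)^2},\qquad x_2=x+\frac kx .
$$
Multiply (13) by $\sqrt{1+b^2}$, and use that $(w-\zeta)/(w+\zeta)$ increases in $w$. This shows that the positive elements of $\hat C^*$ lie in $[b_-(x_2),b_+(x_1)]$. By the symmetry $(y,b)\mapsto(-y,-b)$, the negative elements are at least $b_-(x_1)$. By the same symmetry, we may assume $y\ge0$.

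If $y\le\zeta$, then $b_-(x)\le b_-(x_1)\le0<b_+(x_1)<b_+(x)$, and the claim follows.

If $y>\zeta$, then $b_->0$ and $0\notin\hat C^*$, so $\hat C^*\subset[b_-(x_2),b_+(x_1)]$. With $\varrho=b_\pm/(1+b_\pm^2)^{1/2}$, implicit differentiation gives
$$
-b_\pm'(s)=\frac y{(s\mp\zeta\varrho)(s\mp\zeta/\varrho)},
$$
where both factors are positive. As $\varrho+1/\varrho\ge2$, we obtain $-b_+'\ge y/(s-\zeta)^2$ and $-b_-'\le y/(s+\zeta)^2$. Integrating, with $K=x(x+\zeta)^2/k$,
$$
b_+(x)-b_+(x_1)\ge\frac y{K+x-\zeta}>\frac y{K+x+\zeta}\ge b_-(x)-b_-(x_2).
$$
This proves (b).

(c) Put $h=1/x$ and $\tilde r^2=x^2+y^2$. All remainders below are uniform in the data as $h\to0$. Since $\lambda_1=\tilde r^2+\lambda_2$, Lemma A.3 gives $\zeta=z+O(h^2)$.

On both confidence sets, $U$ is bounded, and $\tilde T\cos\theta=x+U\sin\theta>0$. Hence $\tilde T=(\tilde r^2-U^2)^{1/2}$. From $\cos\theta=(x\tilde T+yU)/\tilde r^2$ and $\tilde r^{-2}=(1-\rho^2)h^2$, we get
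$$
\frac yx-b=\frac U{x\cos\theta}=\frac{\tilde r}{x^2}\Big(U-\rho hU^2+\frac{1+\rho^2}2h^2U^3+O(h^3)\Big). \tag{14}
$$
Let $\varsigma=\operatorname{sign}(U)$, for $U\ne0$. From $\sin\theta=(y\tilde T-xU)/\tilde r^2$ and $1/w=h\sin\theta$, we get
$$
n:=1/\tau=\varsigma\rho h-h^2|U|+O(h^3).
$$
Equation (5) gives $-\psi(-\tau)=\psi(\tau)-z\psi(\tau)^2+O(\tau^{-3})$ for large positive $\tau$. For either sign of $\tau$, it follows that
$$
\psi(\tau)=3n+\tfrac32z\,(3n^2-n|n|)+O(|n|^3).
$$
Membership in $\hat C^*$ implies $|U|\le\zeta+\psi(\tau)+O(h^3)$. Rearranging gives $|U-s|\le l+O(h^3)$, where
$$
s=3\rho h-\tfrac32z\rho|\rho|h^2,\qquad l=\zeta+zh^2\big(\tfrac92\rho^2-3\big).
$$
By (14), the range $|U-s|\le l$ corresponds to the length
$$
\frac{\tilde r}{x^2}\big(2l-4\rho hsl+(1+\rho^2)h^2z^3+O(h^3)\big). \tag{15}
$$
The CLR length is (15) with $s=0$ and $l=\zeta$. The two brackets differ by $-2zh^2(3+\frac32\rho^2)+O(h^3)$, which proves (c). ∎

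*Proof of Theorem 4.2.* We start with the upper bound. Let $F=\|x\|^2=\tilde x^2+\lambda_2$. Then $\hat\beta=\tilde x\tilde y/F$, and with $\upsilon=1/(1+\lambda_2h^2)$,
$$
|C^{\rm DML}|=2z\Big(\frac{1+\hat\beta^2}F\Big)^{1/2}=\frac{2z\tilde r}{\tilde x^2}\big((1-\rho^2)\upsilon+\rho^2\upsilon^3\big)^{1/2}.
$$
For small $h$ and $\lambda_2h^2<1$, formula (15) and Lemma A.3 give
$$
\frac{|C^{\rm CLR}|}{|C^{\rm DML}|}=1+h^2\Big(\frac{z^2}2(1+\rho^2)+\frac{q-1}2(1-\rho^2)+\lambda_2\Big(\frac12+\rho^2\Big)\Big)+O(h^3+\lambda_2^2h^4). \tag{16}
$$
By Theorem 4.1(c), subtracting $h^2(3+\frac32\rho^2)$ gives an upper bound for $\hat C^*$. Outside this region, we bound the truncated ratio by $0$ and $2$. After truncation, these bounds are bounded and almost everywhere continuous functions of the standardized $\xi$. By Lemma A.2, we may take their expectations in the Gaussian model.

In that model, $\|\xi-\mathbb E[\xi]\|\le\sqrt\mu$ outside an event of probability $o(\mu^{-2})$. On this event, uniformly in $\beta_0$, we have $\mu h\to1$ and $\rho^2=\rho_0^2+o(1)$, where $\rho_0^2=\beta_0^2/(1+\beta_0^2)$. By (9), also $\lambda_2=J(\beta_0)(1+o(1))$, and $J(\beta_0)\sim\chi^2_{q-1}$.

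The expected truncated ratio is therefore (16) with $(h,\rho,\lambda_2)$ replaced by $(1/\mu,\rho_0,q-1)$, up to $o(\mu^{-2})$. For CLR, the coefficient of $\mu^{-2}$ has supremum $z^2+\frac32(q-1)$ over $\rho_0^2<1$. The sequences constructed below approach this supremum. For $\hat C^*$, the coefficient is at most
$$
\frac{z^2}2+q-4+\rho_0^2\,\frac{z^2+q-4}2\le z^2+\frac{3q}2-6 .
$$
The procedure $\hat C^*$ is valid by Theorem 4.1(a).

We turn to the lower bound. Suppose that $C$ is valid and that $\mathcal L(C,\mu)\le1+c_0/\mu^2$ for all large $\mu$. We must show $c_0\ge z^2+3q/2-6$.

Let $W$ be constant, let $A$ have independent Rademacher coordinates, and let $H$ and $\varepsilon_Y$ be independent standard normal variables, independent of $A$. For $\mu,\nu>0$, set
$$
X=\mu A_1/\sqrt N+H,\qquad Y=\nu A_1/\sqrt N+\varepsilon_Y .
$$
This is model (1) with $\beta_0=\nu/\mu$ and $h_Y(H)=-\beta_0H$. With learners equal to the true regression functions, which vanish, it is a sequence of strength $\mu$. For fixed $\nu$, the statistic $x_1=N^{-1/2}\sum_iA_{i,1}X_i\sim\mathcal N(\mu,1)$ is sufficient for $\mu$.

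Give $\mu$ the prior density proportional to $\mu^ae^{-\vartheta\mu}$, where $1<a<2$ and $\vartheta>0$. Let $p(\cdot|x_1)$ be the posterior density, and put $k_\alpha=1/(2z\phi(z))$ and $\ell_N=|C^{\rm DML}|/\nu$. Substituting $b=\nu/v$ shows that
$$
|C_N|\ge\nu\int_0^\infty1\{\nu/v\in C_N\}\,v^{-2}\,dv .
$$
The posterior mean of $\min\{|C_N|/|C^{\rm DML}|,2\}+k_\alpha1\{\beta_0\notin C_N\}$ is therefore at least $\Psi(x_1,\ell_N)$, where
$$
\Psi(x_1,\ell)=\min\Big\{2,\int_0^\infty\min\Big\{\frac1{\ell v^2},\ k_\alpha\,p(v|x_1)\Big\}dv\Big\}.
$$
This function is bounded and continuous.

Let first $N\to\infty$ and then $\nu\to\infty$. The pair $(x_1,\ell_N)$ converges in distribution to $(x_1,\ell)$, where $\ell=2z|x_1|(x_1^2+J)^{-3/2}$ and $J\sim\chi^2_{q-1}$ is independent of $x_1$. Validity, the assumed length bound, and the reverse Fatou lemma give, as $\vartheta\to0$,
$$
\mathbb E[\Psi(x_1,\ell)]\le1+k_\alpha\alpha+c_0\,\mathbb E[\mu^{-2}]+O(\vartheta^{1+a}). \tag{17}
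$$
The remainder accounts for bounded values of $\mu$.

We now expand $\Psi$ for $x_1\ge1$. Put $h=1/x_1$, $\gamma=ah-\vartheta$, and $\chi=\vartheta+h(1+\sqrt J)$, and replace $v$ by $x_1+v$. The first entry of the inner minimum becomes
$$
(1+Jh^2)^{3/2}(1+hv)^{-2}/(2z).
$$
The posterior density is proportional to $\phi(v)(1+hv)_+^ae^{-\vartheta v}$. On compact sets, it equals
$$
\phi(v)\big(1+\gamma v+\tfrac12(\gamma^2-ah^2)(v^2-1)\big)+O(\chi^3).
$$
The logarithm of the ratio of the second entry to the first is concave. On compact sets, it equals $(z^2-v^2)/2+(\gamma+2h)v+O(\chi^2)$. For small $\chi$, the first entry is thus the smaller one exactly on an interval $s\pm(z+l)$ with $s=\gamma+2h+O(\chi^2)$ and $l=O(\chi^2)$.

Up to $O(\chi^3)$, the integrals over this interval and over its complement are, respectively,
$$
1+\frac lz+\frac32Jh^2-2hs+z^2h^2\qquad\text{and}\qquad k_\alpha\alpha-\frac lz+\frac{(s-\gamma)^2}2-\frac{ah^2}2 .
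$$
Mills' inequality gives $k_\alpha\alpha\le z^{-2}<1$, so the truncation at $2$ is inactive for small $\chi$. Adding the two expressions yields
$$
\Psi\ge1+k_\alpha\alpha+h^2\Big(\frac32J+z^2-2-\frac{5a}2\Big)+2h\vartheta-C\chi^3 . \tag{18}
$$
After enlarging $C$, this holds for all $x_1\ge1$ and all $J$, because $\Psi\ge0$.

The prior satisfies $\mathbb E[\mu^{-1}]=\vartheta/a$ and $\mathbb E[\mu^{-2}]=\vartheta^2/(a(a-1))$. The function $\mathbb E[h^j1\{x_1\ge1\}\,|\,\mu]$ is bounded and equals $\mu^{-j}(1+o(1))$ as $\mu\to\infty$. Hence, as $\vartheta\to0$,
$$
\mathbb E[h^j1\{x_1\ge1\}]\sim\mathbb E[\mu^{-j}]\quad(j=1,2),\qquad \mathbb P(x_1<1)+\mathbb E[\chi^31\{x_1\ge1\}]=O(\vartheta^{1+a}).
$$
Take expectations in (18), compare with (17), divide by $\mathbb E[\mu^{-2}]$, and let $\vartheta\to0$. This gives
$$
c_0\ge\frac32(q-1)+z^2-2-\frac{5a}2+2(a-1).
$$
Letting $a\downarrow1$ yields $c_0\ge z^2+3q/2-6$. ∎
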